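\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\qed}{\hfill $\blacksquare$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
Safety Through Actuator Saturation:\\ A Short Proof and a Corrected Volume Claim
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For discrete-time LTI systems under attack, Kafash, Giraldo, Murguia, Cardenas, and Ruths design actuator bounds by minimizing a trace subject to Linear Matrix Inequalities. Their main theorem asserts that these bounds make a union of dangerous half-spaces unreachable from the origin, and that they maximize the volume of a minimum-volume bounding ellipsoid. We prove the safety assertion for every feasible point of their program, under the necessary condition that the origin is not dangerous. The proof evaluates one quadratic form and uses no auxiliary result. The volume assertion is false as printed: in a planar example, the unique solution misses the maximum by an arbitrarily large factor. For controllable systems, we characterize the designs that satisfy it, and show that any solution of a modified convex program satisfies the entire conclusion. Minimum volume refers here to the ellipsoids certified by the matrix inequality at a fixed value of its scalar parameter.
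\end{abstract}

\section{INTRODUCTION}

An attacker who corrupts the sensors or commands of a cyber-physical system can move the plant only through its actuators. Tightening the saturation limits therefore restricts all such attacks at once. Kafash, Giraldo, Murguia, Cardenas, and Ruths \cite{Kafash} turned this observation into a design method based on Linear Matrix Inequalities (LMIs). Later work added operating requirements \cite{Kafash2} and replaced static limits by filters \cite{Escudero}.

These methods rest on invariant ellipsoids \cite{Boyd,Abedor,Nazin}. In \cite{Kafash}, safety is proved in five steps. A scalar recursion adapted from \cite{That} is unrolled, and an analysis LMI is derived from it. That LMI is enlarged by a Schur complement and then transformed by a congruence. Finally, a formula for the distance between an ellipsoid and a hyperplane is quoted. The reachable set bound of \cite{Murguia} follows the same first four steps. The shortest alternative we know is due to Dogadin, Peregudin, and Shirokih \cite{Dogadin}, and uses a series expansion, the Cauchy--Schwarz inequality, and a Schur complement. It treats the ellipsoid given by a Lyapunov equation, which must still be related to the design LMI and to the half-spaces. Can safety be read directly from the design constraints?

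We show that it can. Evaluating the design LMI on one vector gives a scalar inequality with a free parameter. One value of the parameter keeps the state in the ellipsoid, and another keeps it out of a dangerous half-space. This replaces all five steps and proves the safety part of the main theorem of \cite{Kafash} at full strength.

That theorem also asserts volume optimality. We do not prove this part as printed, because it is false. We give counterexamples, one of them the vehicle platoon of \cite{Kafash}. For controllable systems, we prove that the intended conclusion holds for any solution of a program with a different objective.

\section{BACKGROUND}

The plant is the Linear Time-Invariant (LTI) system
\begin{equation}\label{eq:LTI}
x_{k+1}=Fx_k+Gu_k,\qquad x_1=0,
\end{equation}
with $x_k\in\mathbb{R}^n$ and $u_k\in\mathbb{R}^m$. Its physical limits are $[u_k]_j^2\le\gamma_j$, where $\gamma_j>0$ and $[\cdot]_j$ denotes the $j$th entry. Given new bounds $\hat\gamma_j>0$, let $\hat{\mathcal R}$ be the set of all states $x_k$, $k\ge1$, produced by inputs with $[u_k]_j^2\le\hat\gamma_j$ for all $j,k$. Put $R:=\operatorname{diag}(1/\gamma_j)$ and $\hat R:=\operatorname{diag}(1/\hat\gamma_j)$, so that these inputs satisfy $u_k^T\hat Ru_k\le m$.

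The dangerous states form the set
\begin{equation}\label{eq:D}
\mathcal D:=\bigcup_{i=1}^{\kappa}\{x\mid c_i^Tx\ge b_i\},\qquad b_i>0.
\end{equation}
The condition $b_i>0$, implicit in \cite{Kafash}, says that the initial state is not dangerous. No design can be safe without it.

For $Y>0$, the ellipsoid $\mathcal E(Y^{-1},m):=\{x\mid x^TY^{-1}x\le m\}$ has volume proportional to $\sqrt{\det Y}$. Throughout, $a\in(0,1)$ is fixed. The design program of \cite{Kafash}, in a diagonal matrix $\hat R$ and a symmetric matrix $Y$, is
\begin{equation}\label{eq:program}
\left\{\begin{aligned}
&\min_{\hat R,Y}\ \operatorname{tr}(\hat R),\\
&\text{s.t. }\hat R\ge R,\quad Y>0,\\
&\quad c_i^TYc_i\le b_i^2/m,\quad i=1,\dots,\kappa,\\
&\quad M:=\begin{bmatrix}
aY&0&YF^T\\ 0&(1-a)\hat R&G^T\\ FY&G&Y
\end{bmatrix}\ge0.
\end{aligned}\right.
\end{equation}
We call $Y>0$ a \emph{certificate} for $\hat\gamma$ if $M\ge0$. We call $\hat\gamma$ \emph{admissible} if $(\hat R,Y)$ is feasible for some $Y$. Theorem 2 of \cite{Kafash} makes the following assertions about a solution of \eqref{eq:program}.

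\vspace{1mm}
\noindent\textbf{(S)} $\hat{\mathcal R}\subseteq\mathcal E(Y^{-1},m)$ and $\hat{\mathcal R}\cap\mathcal D=\emptyset$.

\vspace{1mm}
\noindent\textbf{(V1)} Among the certificates for $\hat\gamma$, the matrix $Y$ gives the ellipsoid of minimum volume.

\vspace{1mm}
\noindent\textbf{(V2)} Among admissible bounds, $\hat\gamma$ maximizes this minimum volume.

\vspace{1mm}
Minimum volume is taken here in the sense of \cite[Theorem 1]{Kafash}, which optimizes over certificates. Section~\ref{sec:example} shows that the volume assertions also fail if the minimum is taken over all enclosing ellipsoids.

\section{RESULTS}

\subsection{Analysis}

Safety depends only on the constraints in \eqref{eq:program}.

\vspace{1mm}
\begin{theorem}\label{thm:safety}
Let $\mathcal D$ be as in \eqref{eq:D}, and let $(\hat R,Y)$ be any feasible point of \eqref{eq:program}. Then every trajectory of \eqref{eq:LTI} with $u_k^T\hat Ru_k\le m$ for all $k$ satisfies
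\begin{equation}\label{eq:claim}
x_k^TY^{-1}x_k<m,\qquad c_i^Tx_k<b_i,
\end{equation}
for all $k\ge1$ and $i=1,\dots,\kappa$. In particular, (S) holds.
\end{theorem}
\vspace{1ex}
\textbf{\textit{Proof:}} Write $V_k:=x_k^TY^{-1}x_k$. Since $x_1=0$, \eqref{eq:claim} holds for $k=1$. Assume that it holds for $k$. For any $z\in\mathbb{R}^n$, the quadratic form of $M$ at the vector $(Y^{-1}x_k,\,u_k,\,-z)$ is
\[
aV_k+(1-a)u_k^T\hat Ru_k+z^TYz-2z^T(Fx_k+Gu_k)\ge0.
\]
The first two terms sum to less than $m$, so
\begin{equation}\label{eq:key}
2z^Tx_{k+1}<m+z^TYz.
\end{equation}
Taking $z=Y^{-1}x_{k+1}$ gives $2V_{k+1}<m+V_{k+1}$. Taking $z=(m/b_i)c_i$, for which $z^TYz\le m$, gives $(2m/b_i)c_i^Tx_{k+1}<2m$. These are the inequalities \eqref{eq:claim} for $k+1$. \qed

\vspace{1mm}
\begin{remark}
The first choice of $z$ is the usual completion of the square behind the Schur complement, and it recovers the classical invariance argument. The saving comes from leaving $z$ free, so that the same inequality handles the half-spaces. Strictness in \eqref{eq:claim} matters: $\mathcal D$ is closed and the ellipsoid may touch it, so the inclusion $\hat{\mathcal R}\subseteq\mathcal E(Y^{-1},m)$ alone would not give safety.
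\end{remark}

\subsection{Synthesis}

The proof of (S) is complete, and we turn to correcting the volume assertions. For $Y>0$, the Schur complement of the leading two diagonal blocks of $M$ shows that $Y$ is a certificate for a vector $\eta$ of positive bounds if and only if
\begin{equation}\label{eq:lyap}
Y\ge\frac1aFYF^T+\frac1{1-a}G\operatorname{diag}(\eta)G^T.
\end{equation}
With $g_j$ the $j$th column of $G$, define
\begin{equation}\label{eq:W}
W(\eta):=\sum_{j=1}^m\eta_jW_j,\quad
W_j:=\sum_{k=0}^\infty\frac{F^kg_j(F^kg_j)^T}{(1-a)a^k}.
\end{equation}
The next fact is standard in the theory of invariant ellipsoids (see \cite{Nazin,Dogadin}). We include its proof.

\vspace{1mm}
\begin{lemma}\label{lem:least}
Let \eqref{eq:program} be feasible and $(F,G)$ controllable. Then the series in \eqref{eq:W} converge. For all positive bounds $\eta$, the matrix $W(\eta)$ is a certificate for $\eta$, and every certificate $Y$ for $\eta$ satisfies $Y\ge W(\eta)$.
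\end{lemma}
\vspace{1ex}
\textbf{\textit{Proof:}} Substitute \eqref{eq:lyap} into itself repeatedly and drop the remainder $a^{-k}F^kY(F^k)^T\ge0$. This shows that a certificate for $\eta$ dominates every partial sum of $W(\eta)$. One feasible point thus bounds the increasing partial sums of each $W_j$, so the series converge. Passing to the limit gives $Y\ge W(\eta)$ for any $\eta$ and any certificate $Y$ for it.

A shift of the summation index shows that $W(\eta)$ satisfies \eqref{eq:lyap} with equality. If $z^TW(\eta)z=0$, then $z^TF^kG=0$ for all $k$, and controllability gives $z=0$. Hence $W(\eta)>0$. \qed

\vspace{1mm}
\begin{remark}
Controllability is necessary for (V1). Without it, the series still converge but $W(\hat\gamma)$ is singular. The matrices $(1-\varepsilon)W(\hat\gamma)+\varepsilon Y$, $0<\varepsilon\le1$, are then certificates whose determinants tend to zero with $\varepsilon$, so no certificate has minimum volume.
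\end{remark}

\vspace{1mm}
\begin{theorem}\label{thm:volume}
Let \eqref{eq:program} be feasible and $(F,G)$ controllable. A feasible point $(\hat R,Y)$ satisfies (V1) if and only if $Y=W(\hat\gamma)$. It satisfies (V2) if and only if $\hat\gamma$ solves the convex program
\begin{equation}\label{eq:corrected}
\left\{\begin{aligned}
&\min_{\eta}\ -\log\det W(\eta),\\
&\text{s.t. }0<\eta_j\le\gamma_j,\quad j=1,\dots,m,\\
&\quad c_i^TW(\eta)c_i\le b_i^2/m,\quad i=1,\dots,\kappa.
\end{aligned}\right.
\end{equation}
Moreover, if \eqref{eq:corrected} has a solution $\hat\gamma$, then $(\hat R,W(\hat\gamma))$ is feasible for \eqref{eq:program} and satisfies (S), (V1), and (V2).
\end{theorem}
\vspace{1ex}
\textbf{\textit{Proof:}} By Lemma~\ref{lem:least}, a certificate $Y$ for $\eta$ has $\det Y\ge\det W(\eta)$, with equality only for $Y=W(\eta)$. This settles (V1). Also, some certificate meets the half-space constraints exactly when $W(\eta)$ does. The constraints of \eqref{eq:corrected} therefore describe the admissible bounds, which settles (V2). The program is convex because $W$ is linear in $\eta$ and $\log\det$ is concave. Finally, (S) follows from Theorem~\ref{thm:safety}. \qed

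\vspace{1mm}
The log-determinant of a weighted sum of Gramians also defines the volumetric controllability score of \cite{Sato}. Structure in the solution space of actuator-limit LMIs is exploited in \cite{Kafash2}. We have seen only the abstract of that paper, and claim no priority for the linear description of the admissible bounds.

The trace objective retains the following properties.

\vspace{1mm}
\begin{corollary}\label{cor:trace}
Let $(F,G)$ be controllable and let $(\hat R,Y)$ solve \eqref{eq:program}.
\begin{enumerate}
\item The pair $(\hat R,W(\hat\gamma))$ also solves \eqref{eq:program}, and it satisfies (V1).
\item No admissible $\eta\ne\hat\gamma$ has $\eta_j\ge\hat\gamma_j$ for all $j$. The bounds $\hat\gamma$ maximize the minimum volume among their admissible multiples, so (V2) holds if $m=1$.
\item If $\hat R\ne R$, then $c_i^TYc_i=b_i^2/m$ for some $i$. If, in addition, every pair $(F,c_i^T)$ is observable, then $Y$ itself satisfies (V1).
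\end{enumerate}
\end{corollary}
\vspace{1ex}
\textbf{\textit{Proof:}} Replacing $Y$ by $W(\hat\gamma)$ preserves feasibility and cost, which gives 1). Increasing bounds lowers the trace, and $W(t\hat\gamma)=tW(\hat\gamma)$, which gives 2).

For 3), we must have $c_i^TW(\hat\gamma)c_i=b_i^2/m$ for some $i$, since otherwise a bound $\hat\gamma_j<\gamma_j$ could be increased. Then $\Delta:=Y-W(\hat\gamma)\ge0$ has $c_i^T\Delta c_i=0$. By \eqref{eq:lyap}, $a\Delta\ge F\Delta F^T$, so $\Delta z=0$ implies $\Delta F^Tz=0$. Thus $\Delta(F^T)^kc_i=0$ for all $k\ge0$, and observability gives $\Delta=0$. \qed

\section{ILLUSTRATIVE EXAMPLE}\label{sec:example}

We now show that solutions of \eqref{eq:program} can violate each volume assertion. Take $n=m=2$, any $a\in(0,1)$, any $N>1$, and
\begin{gather*}
F=0,\qquad G=I_2,\qquad \gamma=(1,1),\\
c_1=(1,N)^T,\quad c_2=(1,-N)^T,\quad b_1=b_2=1.
\end{gather*}
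Here \eqref{eq:lyap} reads $Y\ge W(\eta)=\operatorname{diag}(\eta)/(1-a)$. Positive bounds are therefore admissible exactly when
\[
\eta_1+N^2\eta_2\le s:=(1-a)/2.
\]
For such bounds, the Cauchy--Schwarz inequality gives
\[
s\Big(\frac1{\eta_1}+\frac1{\eta_2}\Big)\ge(\eta_1+N^2\eta_2)\Big(\frac1{\eta_1}+\frac1{\eta_2}\Big)\ge(1+N)^2,
\]
with equality throughout exactly at
\[
\hat\gamma=\Big(\frac{s}{1+N},\ \frac{s}{N(1+N)}\Big).
\]
Both half-space constraints are active at $W(\hat\gamma)$. For any optimal $Y$, the matrix $Y-W(\hat\gamma)\ge0$ thus annihilates $c_1$ and $c_2$, and so vanishes. Hence $(\hat R,W(\hat\gamma))$ is the unique solution of \eqref{eq:program}.

However, $\eta^*=(s/2,\ s/(2N^2))$ is admissible, and
\begin{equation}\label{eq:ratio}
\sqrt{\frac{\det W(\eta^*)}{\det W(\hat\gamma)}}=\frac{1+N}{2\sqrt N}>1.
\end{equation}
So (V2) fails. The ratio of areas is $5/4$ for $N=4$ and is unbounded as $N$ grows. Neither ellipse depends on $a$, so a search over $a$ does not help. By the arithmetic--geometric mean inequality, $\eta^*$ is the solution of \eqref{eq:corrected}.

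The failure does not come from restricting attention to certificates. The reachable set for bounds $\eta$ is the rectangle with half-sides $\sqrt{\eta_1}$ and $\sqrt{\eta_2}$. The two rectangles are related by a linear map with determinant \eqref{eq:ratio}. Their areas, and the areas of their smallest enclosing ellipses, are therefore in that same ratio.

To refute (V1), delete the second half-space. The admissible bounds do not change. With $v=(N,-1)^T$ we have $c_1^Tv=0$, so $(\hat R,\,W(\hat\gamma)+tvv^T)$ solves \eqref{eq:program} for every $t\ge0$. Its ellipse does not have minimum area for any $t>0$.

\section{CASE STUDY: PLATOONING}

The failure of (V1) also occurs for the three-vehicle platoon of \cite{Kafash}. Its state consists of two spacing errors and three velocity errors. With the parameters given there,
\[
F=\begin{bmatrix}
1&0&-0.5&0.5&0\\
0&1&0&-0.5&0.5\\
0.2&0&0.6&0.3&0\\
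-0.2&0.2&0.3&0.3&0.3\\
0&-0.2&0&0.3&0.6
\end{bmatrix},
\]
and a collision means $-[x]_1\ge1$ or $-[x]_2\ge1$. The vector $v=(0,0,1,1,1)^T$, a common change of speed, satisfies $Fv=0.9v$ and $c_1^Tv=c_2^Tv=0$.

Let $(\hat R,Y)$ be any solution of \eqref{eq:program}. Evaluating \eqref{eq:lyap} on an eigenvector of $F^T$ for the eigenvalue $0.9$ shows that $a\ge0.81$. For $t\ge0$, replacing $Y$ by $Y+tvv^T$ adds $t(1-0.81/a)vv^T\ge0$ to the difference of the two sides of \eqref{eq:lyap}. It changes neither the half-space constraints nor the cost. Hence $(\hat R,Y+tvv^T)$ is again a solution, while
\[
\det(Y+tvv^T)=(1+t\,v^TY^{-1}v)\det Y
\]
is unbounded in $t$. Whenever this program has a solution, it therefore has solutions of arbitrarily large volume with the same actuator bounds. By Theorem~\ref{thm:safety}, these bounds still prevent collisions on every trajectory that starts at the origin.

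\section{CONCLUSION}

The safety guarantee of \cite{Kafash} follows from the single inequality \eqref{eq:key} and holds at every feasible point of the design program. The accompanying volume claim is false in general. For controllable systems and fixed $a$, the smallest certified ellipsoid is given by $W(\hat\gamma)$, and the admissible bounds that maximize its volume are exactly the solutions of \eqref{eq:corrected}.

\end{document}
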